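# Convex Programs for Linear Bellman Complete MDPs with Deterministic Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a tabular Markov decision process (MDP), a small linear program describes the feature expectations that policies can achieve. We ask how large such a description must be in a linear Bellman complete MDP with deterministic transitions, a random initial state, $A$ actions, horizon $H$ and feature dimension $d$. We show that a semidefinite program of size $C_AH\,d^{\lfloor\log_2A\rfloor+1}$ always suffices, however many states there are. The exponent is optimal up to a factor $O((\log\log A)^2)$. In particular, no linear or semidefinite program of size $\mathrm{poly}(d,A,H)$ exists in general, although these MDPs can be learned in polynomial time. The growth is never exponential: there is always a linear program of size $H\exp((dA)^{o(1)})$.

## 1 Introduction

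An MDP can be solved by dynamic programming or by linear programming. The linear program (LP) of Manne (1960) describes all achievable occupancy measures at once, with the initial distribution on the right-hand side and the reward in the objective. It underlies the standard treatments of constraints, concave utilities and primal-dual learning.

**Linear Bellman completeness.** With linear function approximation, dynamic programming remains exact when Bellman backups of linear functions are linear. Mhammedi, Rakhlin and Okolo (2026) study this condition with deterministic transitions and random initial states. For $A$ actions, their learner runs in time polynomial in $d$, $A$ and $H$. Its central object is the set of achievable feature expectations $\mathbb E^\pi[\phi_h]$, which it accesses through an optimization oracle built from fitted $Q$-iteration.

**The representational challenge.** The usual ways of describing this set explicitly do not apply.

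- *Flow constraints* require a variable for every state-action pair, and there may be infinitely many.
- *Core sets* require a few features whose convex hull contains all the others. Even with two actions, the features can be all vertices of a cube: let the state record the actions taken so far.

This leads to the following question.

> *How large is the smallest linear or semidefinite program that describes the feature expectations of a deterministic linear Bellman complete MDP?*

**Our setting and contributions.** As in Manne's LP, one program must serve all initial distributions and all linear rewards. We prove three bounds.

1. There is a semidefinite program (SDP) of size $C_AH\,d^{\lfloor\log_2A\rfloor+1}$, where $C_A$ depends only on $A$.
2. For $d\ge A$, some MDPs with $H=2$ require SDPs of size $d^{\Omega(\log A/(\log\log A)^2)}$. The optimal exponent is therefore $\widetilde\Theta(\log A)$.
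3. There is an LP of size $H\exp((dA)^{o(1)})$. For $A=d$, the worst-case size is thus superpolynomial but smaller than $H\exp(d^\varepsilon)$, for every $\varepsilon>0$ and large $d$.

Behind the first bound is a sharp fact about greedy policies. The matrix recording which feature is greedy at which state, for which parameter, has rank $O_A(d^{\lfloor\log_2A\rfloor})$, and this exponent is attained.

**Organization.** Section 2 defines the programs. Section 3 reduces their construction to a question about greedy policies, and Section 4 states the results. Related work and all proofs are in the appendix.

## 2 Preliminaries

The MDP has an arbitrary state space $\mathcal X$, an action set $\mathcal A$ of size $A\ge2$, transitions $f_h:\mathcal X\times\mathcal A\to\mathcal X$ and features $\phi_h:\mathcal X\times\mathcal A\to\mathbb R^d$.

**Assumption 2.1 (Deterministic linear Bellman completeness).** *For each $h<H$ there is a map $\mathcal T_h:\mathbb R^d\to\mathbb R^d$ such that, for all $x,a,\theta$,*
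$$\langle\phi_h(x,a),\mathcal T_h\theta\rangle=\max_{a'}\langle\phi_{h+1}(f_h(x,a),a'),\theta\rangle .$$

This follows from the assumptions of Mhammedi et al. (2026) by rescaling $\theta$. Our upper bounds need no norm bounds. Our lower bound uses features of norm at most one.

A *start distribution* $\rho$ is a finitely supported distribution of $(x_1,a_1)$. We include the first action because completeness says nothing about how it affects $\phi_1$. Let $\mathcal W(\rho)$ be the polytope of vectors $(\mathbb E^\pi[\phi_1],\dots,\mathbb E^\pi[\phi_H])$ that randomized policies achieve from $\rho$.

**Definition 2.1 (Formulation).** *A set $\mathcal C\subseteq(\mathbb R^d)^H$ is a formulation of the MDP if, for every start distribution $\rho$,*
$$\{\mu\in\mathcal C:\mu_1=\mathbb E_\rho[\phi_1]\}=\mathcal W(\rho).$$
*It is an SDP of size $s$ if it consists of those $\mu$ for which some $s\times s$ matrix $X\succeq0$ satisfies a given system of linear equations in $(\mu,X)$. It is an LP of size $s$ if $X$ is also required to be diagonal.*

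For any rewards $\langle w_h,\phi_h\rangle$, maximizing $\sum_h\langle w_h,\mu_h\rangle$ over the slice gives the optimal value.

**Additional notation.** Fix a layer $h<H$. Let $\mathcal K$ be the family of *action polytopes* $\mathrm{conv}\,\phi_{h+1}(f_h(x,a),\mathcal A)$. Each has at most $A$ vertices. For $K\in\mathcal K$, choose a pair $(x,a)$ that produces it and put $y(K)=\phi_h(x,a)$. Assumption 2.1 gives
$$\max_{p\in K}\langle p,\theta\rangle=\langle y(K),\mathcal T_h\theta\rangle. \tag{1}$$
We write $K^\theta$ for the face of $K$ that maximizes $\theta$, and $\mathrm{lin}\,F$ for the linear space parallel to a face $F$. Logarithms are binary, and
$$N=dA^2,\qquad t=\lfloor\log A\rfloor,\qquad \ell=\log(2dA).$$

## 3 Framework and Challenges

**Bellman inequalities.** Achievable feature expectations satisfy
$$\langle\mu_{h+1},\theta\rangle\le\langle\mu_h,\mathcal T_h\theta\rangle\qquad\text{for all }\theta\in\mathbb R^d. \tag{2}$$
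These infinitely many inequalities replace flow conservation. Our task is to derive all of them from a small program.

**Greedy cells.** Let $U$ be the set of unit vectors parallel to an edge of some $K\in\mathcal K$.

**Lemma 3.1 (Few edge directions).** *We have $|U|\le dA(A-1)<N$.*

A point $z$ of a subspace $Z$ is *generic in $Z$* if $\langle u,z\rangle\ne0$ for all $u\in U\setminus Z^\perp$. For such $z$,
$$\mathrm{lin}\,K^z\subseteq Z^\perp\qquad\text{for every }K\in\mathcal K. \tag{3}$$

The *greedy cell* of a vertex $v$ of $K$ is $\{\theta:K^\theta=\{v\}\}$. Restrict these cells to the generic points of $\mathbb R^d$, and define two quantities.

- The *rank* $D_h$ is the dimension of the span of their indicators.
- The *partition number* $P_h$ is the least size of a family of sets such that every cell is a disjoint union of members of the family.

**Lemma 3.2 (Reduction).** *The MDP has an SDP formulation of size at most $N\sum_hD_h$ and an LP formulation of size at most $N\sum_hP_h$.*

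**The challenge of many actions.** A cell is determined by at most $A-1$ vectors of $U$. Hence $D_h\le P_h\le N^{A-1}$. Counting directions cannot do substantially better. The simplices spanned by $0$ and $A-1$ coordinate vectors have $O(d^2)$ edge directions in total, yet their cells have rank at least $\binom d{A-1}$. We must use (1) on faces of every dimension.

**The role of determinism.** With random transitions there may be no SDP of any size, even for $d=A=H=2$. Give all first-layer pairs the same nonzero feature, and let each lead to state $i\ge1$ with probability $2^{-i}$. Give state $i$ the features $0$ and $u_i$, for pairwise nonparallel unit vectors $u_i$. This MDP is linear Bellman complete. Its achievable second-layer set $\sum_i2^{-i}[0,u_i]$ has infinitely many edges, so it is not semialgebraic.

## 4 Nearly Optimal Formulations

**Bounding the rank.** A *chain* of $K$ is a sequence of faces $F_0\subset\dots\subset F_j$ with $\dim F_i=i$. Its *flag* is $(\mathrm{lin}\,F_1,\dots,\mathrm{lin}\,F_j)$. We show that the presence of a flag in $K$ is certified by a polynomial of degree at most $t$ in $y(K)$, however long the flag is. The degree increases only when the number of vertices in play halves. It follows that $\binom{d+t}t$ polytopes already exhibit every flag in $\mathcal K$.

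**Lemma 4.1 (Rank of greedy cells).** *We have $D_h\le3\,A!\binom{d+t}t$. For all $d$ and $A$, some MDP satisfying Assumption 2.1 has $D_1\ge\lfloor d/t\rfloor^t$.*

**Removing the factorial.** When $A$ is comparable to $d$, we use an argument from communication complexity. If a hyperplane bounds many cells of a polytope, passing to one side of it eliminates many cells. If no hyperplane does, the cells are determined by problems with far fewer cells, one on each hyperplane.

**Lemma 4.2 (Partition number of greedy cells).** *We have $\log P_h\le\ell^{O(1)}2^{O(\sqrt{\log A\,\log\ell})}$.*

**The lower bound.** We need polytopes with few vertices whose support functions span a small space, but for which (2) is hard to certify. We take base polytopes of the following function. A *pseudo-density of degree $\kappa$* is a function $\nu:\{0,1\}^k\to\mathbb R$ such that $\mathbb E[\nu]=1$ and $\mathbb E[\nu p^2]\ge0$ for all polynomials $p$ of degree at most $\kappa/2$. Expectations here are uniform.

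**Lemma 4.3 (A hard submodular function of low degree).** *For every large $k$ there is a submodular function $g:\{0,1\}^k\to[0,1]$ of degree $O(\log k)$ with $g(\mathbf 0)=g(\mathbf 1)=0$ and $\mathbb E[g]\ge k^{-6}/2$, together with a pseudo-density $\nu$ of degree $\Omega(k)$ such that $\|\nu\|_\infty\le2^k$ and $\mathbb E[\nu g]<-1/2$.*

Submodularity gives a polytope with at most $k!$ vertices. Low degree lets all copies of it on $k$ out of $n$ coordinates share $n^{O(\log k)}$ features. The pseudo-density forces size $n^{\Omega(k)}$.

**Theorem 4.1 (Size of formulations).** *There is an absolute constant $c$ such that the following hold.*

1. *Every MDP satisfying Assumption 2.1 has an SDP formulation of size at most*
$$3A^2A!\cdot Hd\binom{d+\lfloor\log A\rfloor}{\lfloor\log A\rfloor}.$$
2. *It also has an LP formulation of size at most*
$$H\cdot\min\left\{(dA^2)^A,\ \exp\!\left(\ell^{\,c}\,2^{c\sqrt{\log A\,\log\ell}}\right)\right\}.$$
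3. *If $A_0=\min\{d,A\}\ge c$, then some MDP satisfying Assumption 2.1, with $H=2$ and $\|\phi_h\|\le1$, has no SDP formulation of size less than*
$$d^{\,\log A_0/(c(\log\log A_0)^2)}.$$

**Remark 4.1 (Tabular models).** The third bound also applies to the number of state-action pairs in any layered tabular MDP, even a stochastic one, that reproduces this example's optimal values for all linear rewards. States may be encoded as initial distributions in an arbitrary, nonlinear way. See Appendix F.

**What remains open.** The upper bounds are existence statements, and we do not study how to learn the programs from data. For fixed $A$, we determine the exponent nearly tightly only for SDPs. For $A=d$, a gap remains between quasi-polynomial and subexponential size. Finally, the lower bound uses the freedom in the initial distribution, and does not cover programs tailored to one initial state.

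# Appendix

# Part I. Additional Related Work

## A Related Works

**Linear Bellman completeness.** Zanette et al. (2020) established statistical tractability. Efficient learners are known for few actions (Golowich and Moitra, 2024), for deterministic transitions (Wu et al., 2024; Mhammedi et al., 2026), and for stochastic transitions under a coefficient bound (Fan, 2026). Golowich and Moitra work with action polytopes and prove that the features of greedy policies have linear backups. Lemma G.1 is the deterministic case of this fact, in the lexicographic form that Fan also uses. We know of no earlier bounds on the size of formulations under Bellman completeness alone.

**Linear programming with features.** The approximate LP of Schweitzer and Seidmann (1985) has few variables but a constraint for each state-action pair. Guestrin et al. (2003) compress these constraints for factored MDPs. Shariff and Szepesvári (2020) and Neu and Okolo (2023) assume a core set. We make neither assumption.

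**Extended formulations.** We use the link between formulations and matrix factorizations (Yannakakis, 1991; Gouveia et al., 2013; Fiorini et al., 2015), including the observation that a Boolean matrix of low rank has low positive semidefinite rank.

By (1), each action polytope is a signed Minkowski combination of $d$ fixed ones. The closest geometric work is therefore on virtual extension complexity (Hertrich and Loho, 2024), which Black et al. (2026) separate exponentially from extension complexity. That separation concerns individual polytopes and gives no bound here, because a polytope with $A$ vertices always has an LP of size $A$. Our difficulty lies in describing the whole family at once.

**Techniques.** The signed sums in Appendix C resemble Hadwiger's flag invariants (see McMullen, 1989). Lemma G.2 is in the spirit of Varchenko and Gelfand (1987). Appendix D uses rank halving from Nisan and Wigderson (1995) and a pruning step like that of Impagliazzo and Williams (2010). The pseudo-density in Appendix E is that of Grigoriev (2001) and Schoenebeck (2008). Adding a concave function of cardinality to obtain submodularity is standard (Iyer and Bilmes, 2012). What we need is that a correction much smaller than the pseudo-density's advantage is enough.

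# Part II. Proofs

## B Guarantee of the Reduction

**Proof of Lemma 3.1.** Choose at most $d$ polytopes $K_i$ whose vectors $y(K_i)$ span $y(\mathcal K)$. By (1), every support function in the family is a linear combination of theirs.

Suppose that $K$ has an edge parallel to $u$ and that no $K_i$ does. The vectors exposing this edge form an open subset of $u^\perp$. Choose one, $z$, that is orthogonal to no edge of any $K_i$. The support functions of the $K_i$ are differentiable at $z$, and that of $K$ is not. This is a contradiction. Each $K_i$ contributes at most $A(A-1)$ unit vectors to $U$. ∎

**Proof of Lemma 3.2.** Let $p\in K\in\mathcal K$. For each vertex $v$, the point $p$ lies in the tangent cone of $K$ at $v$. Hence $v-p=\sum_{u\in U}\lambda_{v,u}u$, where the coefficients are nonnegative and are supported on directions of edges pointing toward $v$. These directions have positive inner product with every $\theta$ in the cell $C_v$ of $v$. For generic $\theta$, it follows that
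$$\max_{p'\in K}\langle p'-p,\theta\rangle=\sum_{u\in U}\sum_v\lambda_{v,u}\,\mathbf 1_{C_v}(\theta)\,\langle u,\theta\rangle_+. \tag{4}$$

Write $\mathbf 1_C(\theta)=\langle\alpha_C,b(\theta)\rangle$ with vectors in $\mathbb R^{D_h}$. An indicator equals its square, so (4) equals $\mathrm{tr}(X_{K,p}Y_\theta)$, where
$$X_{K,p}=\bigoplus_{u\in U}\sum_v\lambda_{v,u}\,\alpha_{C_v}\alpha_{C_v}^\top,\qquad Y_\theta=\bigoplus_{u\in U}\langle u,\theta\rangle_+\,b(\theta)b(\theta)^\top.$$
Both matrices are positive semidefinite, of order at most $ND_h$. For the LP, choose instead $\alpha_C,b(\theta)\in\{0,1\}^{P_h}$, and replace the outer products by $\mathrm{diag}(\alpha_C)$ and $\mathrm{diag}(b(\theta))$.

Let $\mathcal L_h$ be the span of all triples $(\phi_h(x,a),p,X_{K,p})$, where $K$ is the action polytope following $(x,a)$ and $p\in K$. Define
$$\mathcal C=\{\mu:\text{ for every }h<H\text{ there is }X_h\succeq0\text{ with }(\mu_h,\mu_{h+1},X_h)\in\mathcal L_h\}.$$
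This set has the claimed size. It is convex and contains the features of every trajectory, so it contains every $\mathcal W(\rho)$.

For generic $\theta$, the identity $\langle y,\mathcal T_h\theta\rangle-\langle p,\theta\rangle=\mathrm{tr}(XY_\theta)$ holds on the generators $(y,p,X)$ of $\mathcal L_h$, and hence on all of $\mathcal L_h$. Thus each $\mu\in\mathcal C$ satisfies (2) for generic $\theta$. The right-hand side of (2) is a finite linear combination of support functions, so (2) holds for all $\theta$ by continuity.

Finally, let $\mu\in\mathcal C$ have $\mu_1=\mathbb E_\rho[\phi_1]$. Given $w_1,\dots,w_H$, put $\theta_H=w_H$ and $\theta_h=w_h+\mathcal T_h\theta_{h+1}$. Summing (2) gives $\sum_h\langle w_h,\mu_h\rangle\le\langle\mu_1,\theta_1\rangle$, and the greedy policy attains the right-hand side. No linear functional separates $\mu$ from $\mathcal W(\rho)$, so $\mu\in\mathcal W(\rho)$. ∎

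## C Guarantee on the Rank (Lemma 4.1)

The *frame* of a chain $F_0\subset\dots\subset F_j$ is the unique orthonormal sequence $\xi_1,\dots,\xi_j$ such that, for every $i$,
$$\mathrm{lin}\,F_i=L_i:=\mathrm{span}(\xi_1,\dots,\xi_i),\qquad F_{i-1}=F_i^{\xi_i}.$$
We put $L_0=\{0\}$. Each $F_i$ is the smallest face containing $F_{i-1}$ and one further vertex. A polytope in $\mathcal K$ therefore has at most $\sum_{j=0}^{A-1}A!/(A-j-1)!\le3A!$ chains.

**Step 1: A signed measure that detects a flag.** Fix a frame. For a polytope $F$ with $\mathrm{lin}\,F\subseteq L_i$, define a signed measure on its vertices by
$$\omega_0(\{v\})=\delta_v,\qquad \omega_i(F)=\omega_{i-1}(F^{\xi_i})-\omega_{i-1}(F^{-\xi_i}).$$
Call $F$ *$i$-flagged* if it has a chain with flag $(L_1,\dots,L_i)$. We claim:

- If $F$ is not $i$-flagged, then $\omega_i(F)=0$.
- If $F$ is $i$-flagged and has $n$ vertices, then $\int q\,d\omega_i(F)\ne0$ for some polynomial $q$ of degree at most $\log n$.

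For $i=0$, take $q=1$. Let $i\ge1$. If $\langle\xi_i,\cdot\rangle$ is constant on $F$, then $F$ is not $i$-flagged and the two terms of $\omega_i(F)$ cancel. Otherwise, the faces $F^{\xi_i}$ and $F^{-\xi_i}$ are disjoint, and $F$ is $i$-flagged exactly when at least one of them is $(i-1)$-flagged.

If neither is, both terms vanish by induction. If exactly one is, use its polynomial. If both are, one of them has at most $n/2$ vertices. Multiply its polynomial by the function $\langle\xi_i,\cdot\rangle-\text{const}$ that vanishes on the other face. This factor is a nonzero constant on the chosen face. The integral is therefore nonzero, and the degree is at most $1+\log(n/2)$. This proves the claim.

**Step 2: Few flags occur.** Polynomials of degree at most $t$ on $\mathbb R^d$ form a space of dimension $\binom{d+t}t$. Hence there is a subfamily $\mathcal B\subseteq\mathcal K$ of at most that size such that any such polynomial vanishing on $y(\mathcal B)$ vanishes on $y(\mathcal K)$.

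Take a chain $F_0\subset\dots\subset F_j$ of some $K_0\in\mathcal K$, and use its frame in Step 1. Choose $z$ generic in $L_j^\perp$ with $K_0^z=F_j$, and let $q$ be the polynomial for $F_j$. By (3), the quantity
$$I(K)=\int q\,d\omega_j(K^z)$$
is defined for all $K\in\mathcal K$. It is a fixed signed sum of the values of $q$ at the vertices obtained by successively maximizing $z,\pm\xi_j,\dots,\pm\xi_1$. By Lemma G.1, each of these vertices is linear in $y(K)$. So $I(K)$ is a polynomial of degree at most $t$ in $y(K)$.

Since $I(K_0)\ne0$, some $K\in\mathcal B$ has $I(K)\ne0$. By Step 1, this $K$ has a chain with the same flag. At most $3A!\binom{d+t}t$ flags therefore occur in $\mathcal K$, counting the empty flag.

**Step 3: From flags to rank.** For a chain ending in $F_j$, the cone $\{z:K^z=F_j\}$ is open in $L_j^\perp$. Its facets correspond to the extensions of the chain by one face. For a flag $\Lambda$, let $R(\Lambda)$ be the dimension spanned by the indicators of these cones, over all chains with flag $\Lambda$. There are finitely many such cones by Lemma 3.1.

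Lemma G.2 gives $R(\Lambda)\le1+\sum_{\Lambda'}R(\Lambda')$, where $\Lambda'$ ranges over the one-step extensions of $\Lambda$ that occur in $\mathcal K$. Thus $D_h=R(\varnothing)$ is at most the number of flags.

**Step 4: Tightness.** Let $n=\lfloor d/t\rfloor\ge1$, and index $tn$ of the coordinates by $[t]\times[n]$. The states are the sequences $s\in[n]^t$, and transitions leave them unchanged. Put $\phi_1(s,a)=\sum_ie_{i,s_i}$. Let the second-layer features be the $2^t\le A$ vertices of the cube $\sum_i[0,e_{i,s_i}]$. Assumption 2.1 holds, with $\mathcal T_1\theta$ the coordinatewise positive part of $\theta$. The $n^t$ cell indicators $\prod_i\mathbf 1\{\theta_{i,s_i}>0\}$ are linearly independent. ∎

## D Guarantee on the Partition Number (Lemma 4.2)

Fix a frame $\xi$ of length $j$ and put $Z=L_j^\perp$. In this section, a *halfspace* is a set $\{z\in Z:\langle u,z\rangle>0\}$ with $u\in U\setminus L_j$. There are at most $N$ halfspaces. A *region* is an intersection of halfspaces, possibly $Z$ itself.

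A *$\xi$-cell* of $K$ is a set $\{z:K^z=F_j\}$, where $F_j$ ends a chain with frame $\xi$. The $\xi$-cells of $K$ are disjoint regions. Distinct $\xi$-cells have distinct starting vertices $F_0$, because $F_j=K\cap(F_0+L_j)$.

Let $P(j,m)$ be the least number with the following property. For every frame $\xi$ of length $j$ and every region $\Omega$, there is a family of at most $P(j,m)$ sets such that, whenever $K$ has at most $m$ $\xi$-cells meeting $\Omega$, each of these cells is a disjoint union of members of the family. Here all sets are restricted to the generic points of $\Omega$. We have $P_h\le P(0,A)$, and $P(j,m)=0$ for $m<1$.

Fix $\xi$, $\Omega$, $m\ge1$ and a parameter $B\ge2$. We bound $P(j,m)$ in terms of $P'=P(j+1,m/B)$.

**Step 1: A low-rank matrix that identifies cells.** The rows are the polytopes with at most $m$ cells meeting $\Omega$, keeping one polytope for each set of cells. The columns are generic points of $\Omega$, one for each pattern of membership in halfspaces. The number $S$ of entries satisfies $\log S=O(NA)$.

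Given a row $K$ and a column $z$, put $F_j=K^z$ and $F_{i-1}=F_i^{\xi_i}$. By (3), $F_0$ is a vertex $v$. Let $b_i$ be the width of $F_i$ in direction $\xi_i$, and define the entry
$$\Psi(K,z)=b_1\cdots b_j\cdot(1,v)\in\mathbb R^{d+1}.$$
The product of widths is nonzero exactly when the $F_i$ form a chain. Thus $\Psi(K,\cdot)$ vanishes outside the $\xi$-cells of $K$, and takes a different nonzero constant on each of them.

By Lemma G.1, $v$ and each $b_i$ are linear in $y(K)$. The columns of $\Psi$ therefore span a space of dimension at most $(d+1)^{j+2}$.

A *rectangle* is a set of rows times a set of columns. Call it *flat* if $\Psi$ is constant along each of its rows. Steps 2 and 3 find a large flat rectangle inside any nonempty rectangle.

**Step 2: Making every facet hyperplane rare.** Repeat the following round. Let $n$ be the number of columns at its start.

(a) While some halfspace contains at least one but fewer than $n/(2N)$ of the current columns, delete those columns. At most $n/2$ columns are lost. Let $\Omega'$ be the intersection of all halfspaces that contain every remaining column. If the boundary of a halfspace meets $\Omega'$, then each of its sides contains at least $n/(2N)$ columns.

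(b) Call a halfspace $G$ *heavy* for $K$ if more than $m/B$ cells of $K$ lie in $G$ and have a facet in $\partial G$ that meets $\Omega'$. If at least half the rows have no heavy halfspace, keep those rows and stop. Otherwise, one halfspace $G$ is heavy for at least a $1/(2N)$ fraction of the rows. Keep those rows and the columns outside $G$, and start a new round.

Each round that does not stop reduces, for every surviving row, the number of cells meeting $\Omega'$ by more than $m/B$. There are at most $B$ such rounds. The final rectangle thus retains at least a fraction $(2N)^{-2B-2}$ of the entries.

Consider a halfspace $G$ whose boundary meets the final $\Omega'$. Let $\xi'$ be $\xi$ followed by the inward unit normal of $G$ in $Z$. The relatively open facets in $\partial G$ of the $\xi$-cells contained in $G$ are exactly the $\xi'$-cells. Each surviving row has at most $m/B$ of them meeting the region $\Omega'\cap\partial G$. Their indicators there span a space of dimension at most $P'$.

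By Lemma G.2, the indicators on $\Omega'$ of all $\xi$-cells of surviving rows span a space of dimension at most $1+NP'$.

**Step 3: Finding a flat rectangle.** Form the Boolean membership matrix between the surviving pairs $(K,\text{cell of }K)$ and the surviving columns. Its rank is at most $1+NP'$. Its zeros are covered by at most $N$ zero rectangles, one for each halfspace $G$: the cells inside $G$ times the columns outside $G$. By Fact H.1, it can be partitioned into $Q$ constant rectangles, where
$$\log Q=O\big(\ell\,(\ell+\log(2+P'))\big).$$

Each all-ones rectangle gives a flat rectangle of $\Psi$. If one of these contains at least a $1/(2Q)$ fraction of both the surviving rows and the surviving columns, take it. Otherwise, delete from each of them a side with smaller fraction than this. At least half the rows and half the columns remain, and $\Psi$ vanishes on them.

Every nonempty rectangle therefore contains a flat rectangle with at least a fraction
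$$\delta=(2N)^{-2B-2}(2Q)^{-2}$$
of its entries.

**Step 4: Partitioning into flat rectangles.** For a rectangle $R\times C$, let $r(R,C)$ be the dimension spanned by the differences of its columns. The rectangle is flat exactly when $r(R,C)=0$. If $R'\times C'\subseteq R\times C$ is flat, then restriction to $R'$ annihilates the differences of columns in $C'$. Hence
$$r(R',C)+r(R,C')\le r(R,C).$$

Take $R'\times C'$ from Step 3. One of $R'\times C$ and $R\times C'$ has at most half the value of $r$, and contains at least a $\delta$ fraction of the entries. Remove it and repeat on the remaining rectangle. This partitions $R\times C$ into at most $1+\delta^{-1}\log S$ rectangles, each with at most half the original value of $r$.

Recursing, we partition $\Psi$ into at most
$$(1+\delta^{-1}\log S)^{1+(j+2)\log(d+1)}$$
flat rectangles. Each cell of a row is a disjoint union of column sets of these rectangles, so this number bounds $P(j,m)$.

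**Step 5: Solving the recursion.** Put $a_j=\log(2+P(j,A/B^j))$ and $J=\lfloor\log A/\log B\rfloor+1$. Then $a_J=1$. For $j<J$ we have $j\le\ell$, and Steps 3 and 4 give
$$a_j\le c_0\ell^4(B+a_{j+1})$$
for an absolute constant $c_0\ge1$. It follows that $a_0\le B(2c_0\ell^4)^J$. Taking $B=2^{\sqrt{\log A\,\log\ell}}$ gives $\log a_0=O(\sqrt{\log A\,\log\ell}+\log\ell)$. ∎

## E Guarantee of the Submodular Construction (Lemma 4.3)

Let $M=k^6$, and let $r=O(\log k)$ be the least even integer with $2^r\ge4M$. For $\theta\in\{0,1\}^k$, write $\chi_T(\theta)=\prod_{i\in T}(1-2\theta_i)$ and $|\theta|=\sum_i\theta_i$. The symbol $\oplus$ denotes symmetric difference.

**Step 1: An expanding set system.** For each $i\in[M]$, draw $r$ independent uniform elements of $[k]$, and let $E_i$ contain those drawn an odd number of times. Then $|E_i|$ is even and at most $r$. Put $E_J=\bigoplus_{i\in J}E_i$. With positive probability,
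$$|E_J|>r|J|/2\qquad\text{whenever }0<r|J|\le k/256. \tag{5}$$

Indeed, each of the $r|J|$ draws repeats an earlier one with conditional probability at most $1/256$. The probability that at least a quarter are repeats is at most $2^{r|J|}256^{-r|J|/4}=2^{-r|J|}$. With fewer repeats, the inequality in (5) holds. The total failure probability is at most $\sum_{s\ge1}(M2^{-r})^s\le1/3$. Fix sets satisfying (5).

**Step 2: The function.** Choose independent uniform signs $\sigma_i$, and put
$$p=\sum_i\sigma_i\chi_{E_i},\qquad p_{ab}=\sum_{i:\,a,b\in E_i}\sigma_i\chi_{E_i},\qquad\beta=2\sqrt{Mk}=2k^{7/2}.$$
By Hoeffding's inequality, each of these functions exceeds $\beta$ in absolute value at a given point with probability at most $2e^{-2k}$. A union bound over at most $k^22^k$ events lets us fix signs for which all of them are bounded by $\beta$ everywhere. Define
$$g(\theta)=\frac{p(\mathbf 0)-p(\theta)+2\beta\,|\theta|\,(k-|\theta|)}{M}.$$

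This function has degree at most $r$. The mixed second difference of $p$ in two coordinates $a\ne b$ has absolute value $4|p_{ab}|\le4\beta$. That of $|\theta|(k-|\theta|)$ is $-2$. So $g$ is submodular.

Since every $|E_i|$ is even, $g(\mathbf 0)=g(\mathbf 1)=0$. At every other point, for large $k$,
$$1\le2\beta(k-2)\le Mg(\theta)\le2\beta+\beta k^2/2\le M.$$
Hence $0\le g\le1$ and $\mathbb E[g]\ge1/(2M)$.

**Step 3: The pseudo-density.** Put $\kappa=2\lfloor k/2048\rfloor$, and call $J\subseteq[M]$ *small* if $r|J|\le2\kappa$. The symmetric difference of two distinct small sets is within the range of (5). Thus $J\mapsto E_J$ is injective on small sets. Define
$$\nu=\sum_{J\text{ small},\ |E_J|\le\kappa}\Big(\prod_{i\in J}\sigma_i\Big)\chi_{E_J}.$$
Then $\mathbb E[\nu]=1$ and $\|\nu\|_\infty\le2^k$. Since $r\le\kappa$, we also have $\mathbb E[\nu p]=M$.

For sets of size at most $\kappa/2$, write $T\sim T'$ if $T\oplus T'=E_J$ for a small $J$. Suppose also that $T'\oplus T''=E_{J'}$ with $J'$ small. Then $|E_{J\oplus J'}|\le\kappa$, so $J\oplus J'$ is small by (5). Hence $\sim$ is an equivalence relation, and the associated signs multiply.

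The matrix $(\mathbb E[\nu\chi_T\chi_{T'}])_{T,T'}$ is consequently block diagonal, with blocks $ss^\top$ for sign vectors $s$. It is positive semidefinite, so $\nu$ is a pseudo-density of degree $\kappa$.

Finally, $k^2/4-|\theta|(k-|\theta|)$ is the square of an affine function. Therefore
$$\mathbb E[\nu g]\le\frac{\beta-M+\beta k^2/2}{M}=-1+O(k^{-1/2})<-\tfrac12.\qquad∎$$

## F Proof of Theorem 4.1 (Main Guarantee)

Part 1 follows from Lemmas 3.2 and 4.1. Part 2 follows from Lemmas 3.2 and 4.2, together with $P_h\le N^{A-1}$. We prove part 3.

**Step 1: The MDP.** Let $r=r(k)$ be as in Appendix E, and take the largest $k$ with $2^{4kr}\le A_0$. Then $k=\Theta(\log A_0/\log\log A_0)$ and $k!\le A$. Put $n=\lfloor d^{1/r}\rfloor\ge2^{4k}$.

Write the function of Lemma 4.3 as $g(\theta)=\sum_{1\le|T|\le r}\alpha_T\prod_{i\in T}\theta_i$. Its base polytope is
$$K_g=\{p\in\mathbb R^k:\langle p,\theta\rangle\le g(\theta)\text{ for all }\theta\in\{0,1\}^k,\ \langle p,\mathbf 1\rangle=0\}.$$
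It contains $0$ because $g\ge0$. By Fact H.2, it has at most $k!$ vertices, and its support function is $\sum_T\alpha_T\min_{i\in T}\theta_i$.

The states are the $k$-subsets $S$ of $[n]$, and transitions leave them unchanged. Identify $S$ with its increasing enumeration $S:[k]\to[n]$. Let $K_S\subseteq\mathbb R^n$ be the copy of $K_g$ on the coordinates $S$. The second-layer features at $S$ are the vertices of $K_S$, repeated as needed.

The first-layer features have one coordinate for each nonempty $I\subseteq[n]$ of size at most $r$. There are at most $n^r\le d$ such sets. Put
$$\phi_1(S,a)=y_S:=\sum_T\alpha_Te_{S(T)},\qquad(\mathcal T_1\theta)_I=\min_{i\in I}\theta_i.$$
Assumption 2.1 holds. Padding with zeros and rescaling gives dimension $d$ and norms at most one, without changing the size of formulations. We ignore these operations below. For $\theta\in\{0,1\}^n$,
$$\langle y_S,\mathcal T_1\theta\rangle=g(\theta_S). \tag{6}$$

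**Step 2: A formulation gives a factorization.** Let $\mathcal C$ be an SDP formulation of size $s$, and let $Y=\mathrm{conv}\{y_S\}$. Adding equations, we may assume that $\mu_1$ lies in the affine hull of $Y$ throughout $\mathcal C$.

We claim that every $\mu\in\mathcal C$ satisfies (2). This holds by definition if $\mu_1\in Y$. In general, fix $\theta$, and let $\mu^\circ$ be the feature expectation of the $\theta$-greedy policy from the uniform start distribution. It satisfies (2) with equality, and $\mu_1^\circ$ lies in the relative interior of $Y$. For small $\varepsilon>0$, the point $(1-\varepsilon)\mu^\circ+\varepsilon\mu\in\mathcal C$ has its first block in $Y$, so it satisfies (2). Hence $\mu$ does too.

Since $0\in K_S$, each point $(y_S,0)$ lies in $\mathcal C$. By (6), its slack in (2) at $\theta\in\{0,1\}^n$ is $g(\theta_S)$. By Fact H.3, the matrix $(g(\theta_S))_{S,\theta}$ has positive semidefinite rank at most $s+1$.

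**Step 3: Bounding the factorization.** Apply Fact H.4 with $\varepsilon=1/2$ and the pseudo-density of degree $\kappa=\Omega(k)$ from Lemma 4.3. Since $n\ge2^{4k}$, for large $k$ the positive semidefinite rank is at least
$$\left(\frac{c_1n}{2k^32^k\log n}\right)^{\kappa/4}2^{-O(k)}\ \ge\ n^{\kappa/8}\ =\ d^{\Omega(k/r)}.$$
Finally, $k/r=\Omega(\log A_0/(\log\log A_0)^2)$. ∎

**Proof of Remark 4.1.** Consider a layered tabular MDP with reward vectors $\psi(x,a)\in\mathbb R^n$. Suppose that each $S$ has an initial distribution from which, for every $\theta$, the optimal value for rewards $\langle\psi,\theta\rangle$ is $\max_{p\in K_S}\langle p,\theta\rangle$. The achievable expected sums of $\psi$ then form exactly $K_S$. Some policy, with occupancy measure $o_S$, therefore achieves the sum $0$. The performance difference identity gives
$$g(\theta_S)=\sum_{x,a}o_S(x,a)\,\big(V_\theta^\star(x)-Q_\theta^\star(x,a)\big)\qquad(\theta\in\{0,1\}^n).$$
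This is a nonnegative factorization with one term per state-action pair, so Step 3 applies. ∎

# Part III. Auxiliary Results

## G Helper Lemmas

**Lemma G.1 (Lexicographic maximizers are linear).** *Suppose that successively maximizing $\eta_1,\dots,\eta_s$ selects a single vertex $v(K)$ of every $K\in\mathcal K$. Then $v(K)$ is a linear function of $y(K)$.*

**Proof.** Let $\sum_ic_iy(K_i)=0$ be a finite linear relation. By (1), the support functions of the $K_i$ satisfy the same relation. For small $\varepsilon>0$, the vector $\sum_j\varepsilon^j\eta_j$ has $v(K_i)$ as its unique maximizer on each $K_i$. Taking gradients there gives $\sum_ic_iv(K_i)=0$. ∎

For an open convex subset $\Omega$ of a Euclidean space, let $\mathrm{rk}_\Omega(\mathcal G)$ be the dimension spanned by the indicators on $\Omega$ of the sets in $\mathcal G$, modulo null sets. For cells, this agrees with restricting to generic points.

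**Lemma G.2 (Counting by jumps).** *Let $\mathcal G$ be a finite family of open polyhedral cones. For each hyperplane $Z'$, let $\mathcal G_{Z'}$ be the family of their relatively open facets in $Z'$. Then*
$$\mathrm{rk}_\Omega(\mathcal G)\le1+\sum_{Z'}\mathrm{rk}_{\Omega\cap Z'}(\mathcal G_{Z'}).$$

**Proof.** The jump of a piecewise constant function across $\Omega\cap Z'$ depends linearly on the function. For the indicator of a cone, it is almost everywhere zero or plus or minus the indicator of a facet. If all jumps of a linear combination vanish, then it is constant almost everywhere on the convex set $\Omega$. The map to the collection of jumps thus has a kernel of dimension at most one. ∎

## H Results Used from the Literature

**Fact H.1 (Lovász and Saks, 1993).** *A Boolean matrix of real rank at most $R$, whose zeros are covered by $N$ all-zero rectangles, can be partitioned into $(N+2)^{O(\log(R+2))}$ constant rectangles.*

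**Fact H.2 (Edmonds, 1970; Lovász, 1983).** *Let $g(\theta)=\sum_{T\ne\varnothing}\alpha_T\prod_{i\in T}\theta_i$ be submodular on $\{0,1\}^k$. The vertices of its base polytope are the greedy vectors of the $k!$ orderings of $[k]$. Its support function is $\sum_T\alpha_T\min_{i\in T}\theta_i$.*

The *positive semidefinite rank* of a nonnegative matrix is the least $s$ for which its entries can be written as $\mathrm{tr}(X_iY_j)$, with $s\times s$ matrices $X_i,Y_j\succeq0$.

**Fact H.3 (Factorization; Gouveia et al., 2013; Fiorini et al., 2015).** *Let $\mathcal C$ be described by an SDP of size $s$. If $\mu_i\in\mathcal C$ and the affine functions $l_j$ are nonnegative on $\mathcal C$, then $(l_j(\mu_i))_{i,j}$ has positive semidefinite rank at most $s+1$.*

**Fact H.4 (Lee, Raghavendra and Steurer, 2015, Theorem 3.8).** *Let $g:\{0,1\}^k\to[0,1]$ and $\varepsilon\in(0,1]$. Let $\nu$ be a pseudo-density of degree $\kappa$ with $\mathbb E[\nu g]<-\varepsilon$. For $n\ge2k$, the matrix $(g(\theta_S))$, indexed by the $k$-subsets $S$ of $[n]$ and by $\theta\in\{0,1\}^n$, has positive semidefinite rank at least*
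$$\left(\frac{c_1\varepsilon n}{\kappa k^2\|\nu\|_\infty\log n}\right)^{\kappa/4}\left(\frac{\varepsilon}{\|\nu\|_\infty}\right)^{3/2}\sqrt{\mathbb E[g]},$$
*where $c_1>0$ is an absolute constant.*
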